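# A functional without spurious local minima and a method for finding a solution to a convex-valued differential inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies a boundary value problem for a differential inclusion in $\mathbb R^n$ under a closed phase constraint. The right-hand side is assumed only to have a closed graph and convex values, and a solution with a prescribed bound on the speed is sought. Following Fominyh, we treat the trajectory and its derivative as independent variables, but we couple them by a different explicit penalty. If the problem is solvable, then every $L^2$-local minimizer of the resulting functional is a solution, and every other point is joined to every solution by a path of strict descent. A descent method is constructed whose subproblems are approximate global minimizations in $\mathbb R^{2n}$ at single time moments. From any initial point it approaches the infimum at the rate $O(1/k)$, and it detects unsolvability in finitely many steps. For a solvable problem, a version with a vanishing random term converges almost surely to a solution, in the $L^2$-norm of both variables. Moreover, $k$ subproblems suffice to obtain a trajectory with expected residual $O(k^{-1/(n+9)})$. For $n\ge2$, no method that sees the problem only through such subproblems can guarantee a better order than $k^{-1/(n-1)}$.

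## 1. Introduction

Control systems, systems with dry friction and systems in a sliding mode are all described by differential inclusions. A basic computational task is to find a trajectory that meets given boundary conditions and stays on a given set. This paper asks whether that can be done by descent from an arbitrary initial guess.

Most numerical work on inclusions concerns difference schemes [7] and grid approximations of reachable sets and viability kernels [20], [23]. An algorithm for boundary value problems is given in [24]. Variational approaches minimize a residual or a penalty function. They have been studied for the initial value problem [1], from the viewpoint of exact penalization [6], and as discretizations whose global minimizers converge [19]. A further group of papers replaces trajectories by occupation measures and obtains a convex problem [14], [22], [26], [27]. The Frank–Wolfe method is applied to such measures in [28], where each step requires solving optimal control problems.

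Our starting point is the approach of Fominyh [8], [9]. He regards the trajectory $x$ and its derivative $z$ as independent functions and penalizes $x-x_0-\int z$. (A related decoupling was used by Clarke [5] to derive necessary conditions.) The descent direction can then be found separately at each time moment. In [9] the support function of the right-hand side is a sum of maxima and minima of smooth functions. The convergence statements there cover maxima alone or minima alone, and they concern the lower limit of a stationarity measure. Whether the point obtained is a solution has to be checked afterwards. A finer analysis cannot remove this last difficulty: Example 7.1 gives a solvable problem in which that functional has a local minimum separated from all solutions by a barrier.

We show that the independence of $x$ and $z$ allows all such minima to be removed. We impose the chain rule for every exponential $e^{\mathrm i\langle\xi,x\rangle}$, instead of the coordinates of $x$ only, and integrate its defect once more in time. Let the right-hand side have a closed graph and convex values, let the phase and terminal sets be closed, and let a speed bound be fixed. The results for the new functional $I$ are as follows.

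1. All $L^2$-local minimizers of $I$ are global. For a solvable problem they are exactly the solutions, and each solution can be reached from each non-solution by strict descent (Theorems 4.1 and 4.2).
2. A descent method with global pointwise subproblems gives $I(u_k)-\inf I\le 8K/k$, where $K$ is explicit and does not depend on the right-hand side. It detects unsolvability in finitely many steps (Theorem 6.2).
3. For a solvable problem, with a vanishing random term added, the whole sequence $(x_k,z_k)$ converges almost surely in $L^2$ to a solution and its derivative (Theorem 6.5).
4. For solvable problems with $n\ge2$, the best worst-case order of the expected residual after $k$ subproblems lies between $k^{-1/(n-1)}$ and $k^{-1/(n+9)}$ (Theorems 6.2 and 7.2).

No controllability, uniqueness, Lipschitz continuity or bound on the number of switchings is required for these statements. We know of no earlier functional or descent method with these properties for nonlinear boundary value problems of this generality. The price is that the finite-dimensional subproblems must be solved globally, and that the residual decreases slowly in high dimension. We do not claim that quasidifferential stationarity suffices for a minimum of $I$.

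Several tools are borrowed. The convexity hidden in $I$ is that of occupation measures, and kernel norms of currents and trajectories appear in [21], [25]. Section 5 is a quantitative form of the smoothing proof of the superposition principle [2, Section 8.2]. The method uses needle variations, as in [17], and is analyzed like the Frank–Wolfe method [11] and its relatives [3], [4], [29]. Uniqueness through a generic or random perturbation of the cost is an idea found in [16], [18]. The lower bound imitates the set disjointness problem [13].

## 2. Basic definitions and notations

Let $|\cdot|$ be the Euclidean norm, $B_r(c)$ a closed ball, $\mathbf e_1,\dots,\mathbf e_n$ the standard basis, and $a_+=\max\{a,0\}$. We write $\|\cdot\|$ for the $L^2$-norm on $[0,T]$, $|A|$ for the Lebesgue measure of $A$, and $\mathbb E$ for expectation. Constants denoted by $C$ may change from line to line.

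Fix $T,M>0$ and $x_0\in\mathbb R^n$, and put $Q_0=B_{MT}(x_0)\times B_M(0)$. Let $\mathcal A$ be the set of $M$-Lipschitz curves $y:[0,T]\to\mathbb R^n$ with $y(0)=x_0$. It is compact in the uniform metric.

Let $\mathcal L$ be the class of continuous functions $L(t,x,z)$ on $[0,T]\times Q_0$ that are convex in $z$ and uniformly Lipschitz in $x$. Denote by $[L]$ the sum of $\max|L|$ and this Lipschitz constant, and by $\omega_L$ the modulus of continuity of $L$ in $t$. For a measurable pair $u=(x,z):[0,T]\to Q_0$ and a curve $y\in\mathcal A$ put
$$J_L(u)=\int_0^TL(t,x(t),z(t))\,dt,\qquad J_L(y)=\int_0^TL(t,y(t),\dot y(t))\,dt .$$

We use two classical facts.

* For $L\in\mathcal L$ the functional $J_L$ is lower semicontinuous on $\mathcal A$ (Tonelli's theorem, see [12]).
* If $f$ is an integrable finite-dimensional vector-function on a measurable set $A\subset[0,T]$, then there are increasing sets $A_\tau$, $0\le\tau\le1$, with $A_1=A$, $|A_\tau|=\tau|A|$ and $\int_{A_\tau}f=\tau\int_Af$. This follows from Lyapunov's theorem [15] by repeated halving.

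Finally, let $\gamma$ be the probability measure on $\mathbb R^n$ with density proportional to $(1+|\xi|^2)^{-(n+3)/2}$, and let $E_\xi(x)=e^{\mathrm i\langle\xi,x\rangle}$. The one-dimensional marginals of $\gamma$ have density $\frac2\pi(1+s^2)^{-2}$, so
$$\int\langle\xi,z\rangle^2\,d\gamma(\xi)=|z|^2,\qquad \int E_\xi(x)\,d\gamma(\xi)=(1+|x|)e^{-|x|}.\tag{1}$$

## 3. Statement of the problem and reduction to a variational one

We look for a curve $x\in\mathcal A$ such that
$$\dot x(t)\in F(x(t))\ \text{ a.e.},\qquad x(t)\in S\ \text{ for all }t,\qquad g(x(T))=0.\tag{2}$$
Throughout the paper, $F$ has a closed graph and convex, possibly empty, values, the set $S$ is closed, and $g\ge0$ is of class $C^2$. Every closed terminal set is the zero set of such a function. The speed bound $M$ is no restriction if $F$ has linear growth and $M$ is large.

Denote the set of solutions by $\mathcal S$, and suppose that the compact set
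$$\Gamma=\{(x,z)\in Q_0:\ x\in S,\ z\in F(x)\}$$
is nonempty. Choose a compact set $Q$ with $\Gamma\subset Q\subset Q_0$ and a bounded lower semicontinuous function $\ell\ge0$ on $Q$ whose zero set is $\Gamma$. The choice $Q=\Gamma$, $\ell=0$ is always allowed. Let $X$ be the set of measurable pairs $u=(x,z):[0,T]\to Q$ with the $L^2$-metric, and put $\varphi(u)=\int_0^T\ell(u(t))\,dt$.

In [9] the set $F(x)$ is a product of intervals with locally Lipschitz endpoints, $S=\{e(x)=0\}$ with $e\in C^1$, and $g(x)=\frac12\sum_j(x_j-x_{Tj})^2$, the sum being over the prescribed coordinates. With $\ell=\frac12\operatorname{dist}^2(z,F(x))+\frac12|e(x)|^2$, the functional minimized there is
$$I^\circ(u)=\varphi(u)+g\Big(x_0+\int_0^Tz\,dt\Big)+\frac12\int_0^T\Big|x(t)-x_0-\int_0^tz\,ds\Big|^2dt .$$
Our assumptions also cover Filippov's inclusions for discontinuous systems [10] and arbitrary intersections of convex-valued maps with closed graphs.

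We keep $\varphi$ and replace the other two terms. Put
$$r(t,\xi)=\int_0^t\Big(E_\xi(x(s))-E_\xi(x_0)-\int_0^s\mathrm i\langle\xi,z(\tau)\rangle E_\xi(x(\tau))\,d\tau\Big)ds,$$
$$\upsilon(u)=\frac12\int_0^T\!\!\int|r(t,\xi)|^2\,d\gamma(\xi)\,dt,\qquad \chi(u)=\frac12\Big(g(x_0)+\int_0^T\langle\nabla g(x(t)),z(t)\rangle\,dt\Big)^2,$$
and define
$$I(u)=\varphi(u)+\chi(u)+\upsilon(u).\tag{3}$$

**Lemma 3.1.** *One has $I(u)=0$ if and only if $u=(y,\dot y)$ a.e. for some $y\in\mathcal S$.*

*Proof.* If $u=(y,\dot y)$ with $y\in\mathcal A$, the chain rule gives $r=0$ and $\chi(u)=\frac12g(y(T))^2$. For such pairs the assertion follows.

Now let $I(u)=0$. The continuous function $r$ vanishes identically. Differentiating in $\xi$ at $\xi=0$ gives $\int_0^t\big(x(s)-x_0-\int_0^sz\big)ds=0$ for all $t$. Hence $u=(y,\dot y)$ a.e., where $y(t)=x_0+\int_0^tz$. ∎

We call these pairs solutions as well.

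Introduce the real Hilbert space $\mathcal H=L^2(dt\otimes\gamma;\mathbb C)\oplus\mathbb R$ and the map $\Phi=(\Phi_1,\Phi_2):[0,T]\times Q_0\to\mathcal H$ given by
$$\Phi_1(s,x,z)(t,\xi)=\mathbf 1_{\{s\le t\}}\big(E_\xi(x)-E_\xi(x_0)-\mathrm i(t-s)\langle\xi,z\rangle E_\xi(x)\big),$$
$$\Phi_2(s,x,z)=g(x_0)/T+\langle\nabla g(x),z\rangle .$$
By (1) and dominated convergence, $\Phi$ is continuous and $\|\Phi\|_{\mathcal H}\le D$, where
$$D^2=T(2+TM)^2+\Big(g(x_0)/T+M\max_{B_{MT}(x_0)}|\nabla g|\Big)^2 .$$
Fubini's theorem gives
$$I(u)=\varphi(u)+\tfrac12\|R(u)\|_{\mathcal H}^2,\qquad R(u)=\int_0^T\Phi(s,u(s))\,ds.$$
Put $H_u(t,q)=\ell(q)+\langle R(u),\Phi(t,q)\rangle_{\mathcal H}$ for $q\in Q$. Expanding the square, we obtain for all $u,v\in X$
$$I(v)-I(u)=\int_0^T\big(H_u(t,v(t))-H_u(t,u(t))\big)dt+\tfrac12\|R(v)-R(u)\|_{\mathcal H}^2.\tag{4}$$
If $u$ and $v$ differ only on a set of measure $\mu$, then the last term is at most $2D^2\mu^2$, however far apart their values are. The additional integration in the definition of $r$ was made to obtain this estimate.

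**Remark 3.2.** No numerical integration over $\xi$ is needed. For a step function with $k$ pieces, $\upsilon$ is a sum of $O(k^2)$ elementary terms containing the kernel in (1) and its first two derivatives. The function $H_u$ is explicit in the same way.

## 4. Minimum conditions of the functional $I(x,z)$

Convexity of the values of $F$ is not used in this section.

**Theorem 4.1.** *For $u\in X$ the following are equivalent:*

*(a) $u$ is a local minimizer of $I$ in $X$;*

*(b) $H_u(t,u(t))=\min_{q\in Q}H_u(t,q)$ for almost all $t$;*

*(c) $u$ is a global minimizer of $I$.*

*If $\mathcal S\ne\emptyset$, these conditions hold exactly when $u$ is a solution.*

*Proof.* Formula (4) shows that (b) implies (c), and (c) clearly implies (a).

Suppose that (b) fails. Choose a countable set $Q'\subset Q$ such that the points $(q,\ell(q))$, $q\in Q'$, are dense in the graph of $\ell$. Then $\min_QH_u(t,\cdot)=\inf_{Q'}H_u(t,\cdot)$ for every $t$. Hence there are $q\in Q'$ and $\delta>0$ such that $H_u(t,q)\le H_u(t,u(t))-\delta$ on a set of positive measure.

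Let $v$ equal $q$ on a subset of measure $\mu$ and equal $u$ elsewhere. Then $\|v-u\|\le C\sqrt\mu$, and (4) gives $I(v)-I(u)\le-\delta\mu+2D^2\mu^2$. This is negative for small $\mu>0$, so (a) fails.

The last assertion follows from Lemma 3.1. ∎

**Theorem 4.2.** *Let $u\in X$ satisfy $I(u)>0$, and let $u^*$ be any solution. There is a continuous path in $X$ from $u$ to $u^*$ along which $I$ decreases strictly.*

*Proof.* For a measurable set $A$, let $u_A$ equal $u$ on $A$ and $u^*$ elsewhere. Put $\Psi(t)=\Phi(t,u(t))-\Phi(t,u^*(t))$. Since $I(u^*)=0$,
$$I(u_A)=\int_A\ell(u)\,dt+\frac12\Big\|\int_A\Psi\,dt\Big\|_{\mathcal H}^2 .$$

Suppose that $I(u_A)>0$, and choose $\varepsilon>0$ with $\varepsilon^2T^2<I(u_A)$. The range of $\Psi$ is relatively compact. So there is an orthogonal projector $P$ of finite rank whose range contains $\int_A\Psi$ and for which $\|\Psi(t)-P\Psi(t)\|_{\mathcal H}\le\varepsilon$ for all $t$. Apply Lyapunov's theorem on $A$ to $(\ell(u),P\Psi)$. The resulting sets satisfy
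$$I(u_{A_\tau})=\tau\int_A\ell(u)\,dt+\frac{\tau^2}2\Big\|\int_A\Psi\,dt\Big\|_{\mathcal H}^2+\frac12\Big\|\int_{A_\tau}(\Psi-P\Psi)\,dt\Big\|_{\mathcal H}^2 .$$
For $\frac12\le\tau\le1$ the sum of the first two terms is positive and has derivative at least $I(u_A)$. The last integral is bounded by $\varepsilon T$ and is $\varepsilon T$-Lipschitz in $\tau$, so the third term is $\varepsilon^2T^2$-Lipschitz. Thus $I(u_{A_\tau})$ is positive and strictly increasing on $[\frac12,1]$.

Start with $A=[0,T]$, repeat the construction with $A_{1/2}$, and continue. After reparametrization we get increasing sets $A(\tau)$, $0<\tau\le1$, with $|A(\tau)|=\tau T$, for which $I(u_{A(\tau)})$ is positive and strictly increasing. Put $A(0)=\emptyset$. Since $\|u_{A(\tau)}-u_{A(\tau')}\|^2\le C|\tau-\tau'|$, the path $\tau\mapsto u_{A(1-\tau)}$ is as required. ∎

**Remark 4.3.** In [9] the function $x$ is continuous, $z$ is piecewise continuous, and the norm is that of $L^2$. If $Q=Q_0$ and $\ell$ is continuous, then such pairs are dense in $X$ and $I$ is continuous. So Theorem 4.1 holds in this smaller space too.

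## 5. Recovering a trajectory from a pair $(x,z)$

A small value of $I$ does not force $u$ to be close to a trajectory. For instance, $I$ tends to zero along pairs that alternate faster and faster between two solutions. We show that a nearly feasible trajectory can nevertheless be computed from $u$.

Call a function $d\ge0$ on $Q_0$ a *defect* if it is Lipschitz, is convex in $z$, has zero set $\Gamma$, and satisfies $d^2\le\ell$ on $Q$. In the setting of [9], with $Q=Q_0$, one can take $d=\sqrt\ell$.

**Lemma 5.1.** *A defect always exists.*

*Proof.* Let $d$ be the supremum of all $1$-Lipschitz functions on $Q_0$ that are convex in $z$ and do not exceed $\sqrt\ell$ on $Q$. We only have to check that $d(\bar x,\bar z)>0$ for $(\bar x,\bar z)\notin\Gamma$.

The fibre of $\Gamma$ over $\bar x$ is convex and compact. So there is a vector $\psi$ with $\langle\psi,z-\bar z\rangle\le-2$ on this fibre. By compactness, the function $h(x,z)=1+\langle\psi,z-\bar z\rangle-N|x-\bar x|$ is negative on $\Gamma$ for large $N$. Then $\ell$ is bounded away from zero on the compact set $Q\cap\{h\ge0\}$. Hence a small positive multiple of $h$ takes part in the supremum. ∎

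Fix a defect and define the *residual* of $y\in\mathcal A$ by
$$\operatorname{res}(y)=\int_0^Td(y,\dot y)\,dt+g(y(T)).$$
It is bounded and lower semicontinuous on $\mathcal A$, and its zero set is $\mathcal S$. In particular, $\mathcal S$ is compact. In the setting of [9] with $d=\sqrt\ell$, one has $I^\circ(y,\dot y)\le C\operatorname{res}(y)$.

For $u=(x,z)\in X$ put
$$\sigma=\sigma(u)=\min\{1,I(u)^{1/(n+9)}\}.$$
We define a random curve $y_u\in\mathcal A$. If $\sigma=0$, it is the solution given by Lemma 3.1.

Otherwise extend $u$ by $(x_0,0)$ to negative times. Fix a smooth probability density $\theta$ supported in $(0,1)$, put $\theta_\sigma(t)=\sigma^{-1}\theta(t/\sigma)$, and let $\eta_\sigma$ be the density of $\sigma G$, where $G$ is a standard Gaussian vector in $\mathbb R^n$. For $t\in[0,T]$ and $p\in\mathbb R^n$ put
$$\rho(t,p)=\int\theta_\sigma(t-s)\eta_\sigma(p-x(s))\,ds,\qquad V(t,p)=\frac1{\rho(t,p)}\int\theta_\sigma(t-s)\eta_\sigma(p-x(s))\,z(s)\,ds .$$
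The field $V$ is smooth and $|V|\le M$. Let $Y_t$ be its flow, starting at time $0$, and put
$$y_u(t)=Y_t(x_0+\sigma G)-\sigma G.$$

**Theorem 5.2.** *For all $u\in X$ and $L\in\mathcal L$,*
$$\mathbb E\,J_L(y_u)\le J_L(u)+C[L]\,\sigma(u)+T\omega_L(\sigma(u)),\tag{5}$$
$$\mathbb E\operatorname{res}(y_u)\le C'\sigma(u).\tag{6}$$
*Here $C$ depends only on $n,T,M$, and $C'$ depends also on $x_0$, $g$ and $[d]$.*

*Proof.* The case $\sigma=0$ is clear, and for $\sigma=1$ both estimates follow from boundedness. So let $0<\sigma<1$, in which case $I(u)=\sigma^{n+9}$.

*Step 1: the continuity equation almost holds.* Put $f=\partial_t\rho+\operatorname{div}(\rho V)$, and extend $r$ by zero to negative times. With convolution taken in time,
$$\int f(t,p)E_\xi(p)\,dp=e^{-\sigma^2|\xi|^2/2}\Big(\theta_\sigma'*E_\xi(x)-\theta_\sigma*\big(\mathrm i\langle\xi,z\rangle E_\xi(x)\big)\Big)(t)=e^{-\sigma^2|\xi|^2/2}\big(\theta_\sigma''*r(\cdot,\xi)\big)(t).$$
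We have $\int|\theta''_\sigma|\le C\sigma^{-2}$ and $e^{-\sigma^2|\xi|^2}(1+|\xi|^2)^{(n+3)/2}\le C\sigma^{-n-3}$. Plancherel's theorem and Young's inequality therefore give
$$\int_0^T\!\!\int f^2\,dp\,dt\le C\sigma^{-n-7}\upsilon(u)\le C\sigma^2 .$$
So the integral of $|f|$ over $[0,T]\times B_{MT+1}(x_0)$ is at most $C\sigma$. Outside this ball $|p-x(s)|\ge1$ for all $s$, and the remaining integral is at most
$$C\int|p|^2\big(\sigma^{-1}\eta_\sigma(p)+|\nabla\eta_\sigma(p)|\big)dp\le C\sigma .$$
Thus $\int_0^T\!\int|f|\,dp\,dt\le C\sigma$.

*Step 2: the law of the flow is close to $\rho$.* The vector $x_0+\sigma G$ has density $\rho(0,\cdot)$. Let $\pi(t,\cdot)$ be the density of its image under $Y_t$. Then
$$\pi(t,Y_t)\det DY_t=\rho(0,\cdot),\qquad \frac d{dt}\big(\rho(t,Y_t)\det DY_t\big)=f(t,Y_t)\det DY_t .$$
Integrating and changing variables, we get $\int|\pi(t,p)-\rho(t,p)|\,dp\le C\sigma$ for every $t$.

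*Step 3: comparison of the integrals.* Extend $L$ to all $(t,x)$ by the nearest-point projection onto $[0,T]\times B_{MT}(x_0)$. This preserves $[L]$, $\omega_L$ and convexity in $z$. Step 2, Jensen's inequality and the continuity properties of $L$ give
$$\begin{aligned}\mathbb E\,L(t,y_u(t),\dot y_u(t))&\le\int L(t,p,V(t,p))\rho(t,p)\,dp+C[L]\sigma\\&\le\iint\theta_\sigma(t-s)\eta_\sigma(p-x(s))L(t,p,z(s))\,dp\,ds+C[L]\sigma\\&\le\int\theta_\sigma(t-s)L(s,x(s),z(s))\,ds+C[L]\sigma+\omega_L(\sigma).\end{aligned}$$
Integrate over $t\in[0,T]$. The weight $\int_0^T\theta_\sigma(t-s)\,dt$ lies in $[0,1]$ and differs from $\mathbf 1_{[0,T]}(s)$ on a set of measure at most $2\sigma$. This proves (5).

Finally, apply (5) to $L=d(x,z)+\langle\nabla g(x),z\rangle$. By the chain rule, $g(x_0)+J_L(y_u)=\operatorname{res}(y_u)$. On the other hand,
$$g(x_0)+J_L(u)\le\sqrt{T\varphi(u)}+\sqrt{2\chi(u)}\le C\sigma .$$
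This proves (6). ∎

**Corollary 5.3.** *Problem (2) is solvable if and only if $\inf_XI=0$.*

*Proof.* If $\inf I=0$, then $\inf_{\mathcal A}\operatorname{res}=0$ by (6), and this infimum is attained. The converse follows from Lemma 3.1. ∎

## 6. The needle descent method

Fix $L\in\mathcal L$ and put $I_\lambda=I+\lambda J_L$ for $\lambda\ge0$. Given $u\in X$, $\lambda$ and a natural number $N$, construct $N$ *trial points* as follows. Split $[0,T]$ into equal intervals $\Delta_1,\dots,\Delta_N$ with left endpoints $t_1,\dots,t_N$. For each $i$, find $q_i\in Q$ that solves
$$H_u(t_i,q)+\lambda L(t_i,q)\to\min_{q\in Q}\tag{7}$$
with an error of at most $1/N$ in the value. Let $u^i$ equal $q_i$ on $\Delta_i$ and equal $u$ elsewhere.

The method starts from an arbitrary $u_1\in X$. At step $k$, construct the trial points for $u=u_k$, $N=\lceil k/2\rceil$ and $\lambda=\lambda_k$. As $u_{k+1}$, take a point among $u_k,u^1,\dots,u^N$ with the least value of $I_{\lambda_k}$. We write $u_k=(x_k,z_k)$ and consider three versions.

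* The *basic method* has $\lambda_k=0$.
* The *sampled method* also has $\lambda_k=0$, but it constructs only one trial point, with $i$ chosen uniformly at random, and compares it with $u_k$.
* The *regularized method* has $\lambda_k=k^{-1/2}$.

If $u_1$ is constant, then $u_k$ is a step function with fewer than $2k$ pieces.

**Lemma 6.1.** *Let $K=T+6T^2D^2$. For all $u,v\in X$, $\lambda\ge0$ and $N\ge1$,*
$$\frac1N\sum_{i=1}^NI_\lambda(u^i)-I_\lambda(v)\le\Big(1-\frac1N\Big)\big(I_\lambda(u)-I_\lambda(v)\big)+\frac K{N^2}+\frac{2T\lambda}N\,\omega_L\Big(\frac TN\Big).$$

*Proof.* Put $h=H_u+\lambda L$, and let $\nu(t)$ be the norm of $r(t,\cdot)$ in $L^2(\gamma)$, where $r$ corresponds to $u$. Then $\int_0^T\nu\le\sqrt T\,\|R(u)\|_{\mathcal H}\le T^{3/2}D$.

Let $s<s'$. By (1), the $L^2(\gamma)$-norm of $\Phi_1(s,q)(t,\cdot)-\Phi_1(s',q)(t,\cdot)$ is zero for $t<s$, at most $2+TM$ for $s\le t<s'$, and at most $M(s'-s)$ for $t\ge s'$. So for every $q$ the oscillation of $h(\cdot,q)$ on $\Delta_i$ is at most
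$$o_i=(2+TM)\int_{\Delta_i}\nu\,dt+\frac{TM}N\int_0^T\nu\,dt+\lambda\omega_L(T/N),$$
and $\sum_io_i\le2TD^2+N\lambda\omega_L(T/N)$.

By the choice of $q_i$, we have $h(t,q_i)\le h(t,v(t))+2o_i+1/N$ on $\Delta_i$. Formula (4) remains true with $I_\lambda$ and $h$ in place of $I$ and $H_u$. It gives
$$I_\lambda(u^i)-I_\lambda(u)\le\int_{\Delta_i}\big(h(t,v(t))-h(t,u(t))\big)dt+\frac TN\Big(2o_i+\frac1N\Big)+\frac{2T^2D^2}{N^2}.$$
By the same formula, the sum of these integrals over $i$ is at most $I_\lambda(v)-I_\lambda(u)$. Averaging over $i$ proves the lemma. ∎

The lemma shows that Theorem 4.1 survives discretization. If a step function on the uniform grid with $N$ cells cannot be improved by changing one of its values, then its value of $I$ is at most $\inf I+K/N$.

**Theorem 6.2.** *For the basic method,*
$$I(u_k)\le\inf_XI+\frac{8K}k,\qquad k\ge2.\tag{8}$$
*Problem (2) is unsolvable if and only if $I(u_k)>8K/k$ for some $k\ge2$. For the sampled method, (8) holds in expectation. If the problem is solvable, then for both methods*
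$$\mathbb E\operatorname{res}(y_{u_k})\le Ck^{-1/(n+9)},\tag{9}$$
*where $C$ depends only on $n,T,M,x_0,g$ and $[d]$.*

*Proof.* Put $a_k=I(u_k)-\inf I$, or its expectation for the sampled method. Since $k/2\le N\le(k+1)/2$, Lemma 6.1 with $I(v)\to\inf I$ gives
$$a_{k+1}\le\frac{k-1}{k+1}a_k+\frac{4K}{k^2}.$$
Hence $k(k+1)a_{k+1}\le(k-1)ka_k+8K$, and summation gives (8).

If the problem is unsolvable, then $\inf I>0$ by Corollary 5.3, so $I(u_k)>8K/k$ for large $k$. If it is solvable, then $\inf I=0$ and (8) excludes this inequality. Estimate (9) follows from (6), (8) and Jensen's inequality. ∎

We now turn to the convergence of the iterates themselves.

**Theorem 6.3.** *Let $\mathcal S\ne\emptyset$, $L\in\mathcal L$ and $J^*=\min_{\mathcal S}J_L$. For the regularized method,*
$$I(u_k)\le Ck^{-1/2},\qquad J_L(u_k)\to J^*,$$
*where $C$ depends only on $K,T$ and $[L]$. If $J_L$ has a unique minimizer $x^*$ on $\mathcal S$, then $x_k\to x^*$ strongly and $z_k\to\dot x^*$ weakly in $L^2$.*

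*Proof.* Put $a_k=\big(I(u_k)+\lambda_k(J_L(u_k)-J^*)\big)_+$, and apply Lemma 6.1 with an optimal solution as $v$. Since $0\le\lambda_k-\lambda_{k+1}\le k^{-3/2}$, we get
$$a_{k+1}\le\frac{k-1}{k+1}a_k+k^{-3/2}\delta_k,\qquad \delta_k=4Kk^{-1/2}+4T\omega_L(2T/k)+\big(J^*-J_L(u_{k+1})\big)_+ .$$
Multiplying by $k(k+1)$ and summing gives
$$a_{k+1}\le\frac2{k^2}\sum_{j=1}^kj^{1/2}\delta_j.\tag{10}$$
The numbers $\delta_j$ are bounded in terms of $K,T,[L]$. Hence $a_k\le Ck^{-1/2}$ and $I(u_k)\le Ck^{-1/2}$ for $k\ge2$. (The bound in the statement refers to these computed iterates.)

Since $\mathcal A$ is compact, every subsequence has a further subsequence along which the laws of $y_{u_k}$ converge weakly to a probability measure $\Pi$. By (5), (6) and lower semicontinuity, $\Pi$ is concentrated on $\mathcal S$, and along that subsequence
$$\int J_{L'}\,d\Pi\le\liminf J_{L'}(u_k)\qquad\text{for every }L'\in\mathcal L.\tag{11}$$

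Taking $L'=L$ shows that $\liminf J_L(u_k)\ge J^*$ for the whole sequence. Therefore $\delta_k\to0$, and (10) gives $a_k=o(\lambda_k)$. Since $J_L(u_k)-J^*\le a_k/\lambda_k$, we obtain $J_L(u_k)\to J^*$.

If the minimizer is unique, then (11) now shows that every limit $\Pi$ is the unit mass at $x^*$. The choice $L'=-|x-x^*(t)|^2$ gives $\|x_k-x^*\|\to0$. The choices $L'=\pm\langle\psi(t),z\rangle$ with continuous $\psi$ give the weak convergence of the bounded sequence $z_k$. ∎

It remains to choose $L$ so that the minimizer is unique, without any knowledge of $\mathcal S$. The functions $\phi_j(t)=\sqrt{2/T}\cos\big((j-\frac12)\pi t/T\big)$, $j\ge1$, form an orthonormal basis of $L^2(0,T)$. Let $\zeta_j$ be independent and uniformly distributed in $[-1,1]^n$, and put
$$w(t)=\sum_{j\ge1}j^{-3/2}\zeta_j\phi_j(t),\qquad L(t,x,z)=\tfrac12|z|^2-\langle w(t),z\rangle.\tag{12}$$
With nonrandom constants, we have $|w|\le C$ and
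$$|w(t)-w(s)|\le C\sum_jj^{-3/2}\min\{1,j|t-s|\}\le C|t-s|^{1/2}.$$
For this integrand write $J_w$ and $J_w^*$ instead of $J_L$ and $J^*$.

**Lemma 6.4.** *Let $\mathcal S\ne\emptyset$ and $0<\varepsilon\le1$. There is a random variable $Z_\varepsilon(w)\ge0$ with $\mathbb EZ_\varepsilon\le C\varepsilon$ such that*
$$\|y-x^*\|^2\le Z_\varepsilon+C\varepsilon^{-1}\big(J_w(y)-J_w^*\big)$$
*for every $y\in\mathcal S$ and every minimizer $x^*$ of $J_w$ on $\mathcal S$. Here $C$ depends only on $n,T,M$. In particular, the minimizer is almost surely unique.*

*Proof.* The function $W(w)=\sup_{y\in\mathcal S}\big(\int\langle w,\dot y\rangle\,dt-\frac12\|\dot y\|^2\big)$ is convex and $M\sqrt T$-Lipschitz on $L^2$, and $W(w)=-J_w^*$. For $j\ge1$ and $1\le l\le n$ put $\psi=\phi_j\mathbf e_l$, $s_j=\varepsilon j^{-3/4}$ and
$$c_{jl}=\int_0^T\langle\dot y-\dot x^*,\psi\rangle\,dt,\qquad W_{jl}=W(w+s_j\psi)+W(w-s_j\psi)-2W(w)\ge0 .$$
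Estimate one of the two shifted values of $W$ from below by using $y$, and the other by using $x^*$. This gives
$$s_j|c_{jl}|\le W_{jl}+J_w(y)-J_w^*.$$

For a convex $\Lambda$-Lipschitz function on the line, the second difference with step $s$ has integral at most $2\Lambda s^2$. The coefficient of $\psi$ in $w$ is independent of the other coefficients and has density at most $j^{3/2}/2$. Hence $\mathbb EW_{jl}\le M\sqrt T\,j^{3/2}s_j^2=M\sqrt T\varepsilon^2$.

The primitives of the $\phi_j$ vanishing at $0$ are orthogonal and have norms at most $C/j$. Also $|c_{jl}|\le2M\sqrt T$. Therefore
$$\|y-x^*\|^2\le C\sum_{j,l}j^{-2}|c_{jl}|\le\frac C\varepsilon\sum_{j,l}j^{-5/4}W_{jl}+\frac C\varepsilon\big(J_w(y)-J_w^*\big).$$
Take the first term on the right as $Z_\varepsilon$. The squared distance between two minimizers is at most $\inf_mZ_{1/m}$, and this random variable has zero expectation. ∎

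**Theorem 6.5.** *Let problem (2) be solvable, and let the regularized method use the integrand (12). For almost every $w$ there is a solution $x^*$ such that, for every initial point and all admissible choices in the method,*
$$\|x_k-x^*\|+\|z_k-\dot x^*\|\to0 .$$

*Suppose in addition that there are $\kappa>0$ and $\beta\in(0,\frac12]$ such that for every $y\in\mathcal A$ some $\bar y\in\mathcal S$ satisfies*
$$\int_0^T|\dot y-\dot{\bar y}|\,dt\le\kappa\operatorname{res}(y)^\beta.\tag{13}$$
*Then $\|x_k-x^*\|^2$ is bounded by a random variable that depends only on $w$ and $k$ and has expectation at most $Ck^{-\beta/(4n+36)}$.*

*Proof.* By Lemma 6.4, almost surely $J_w$ has a unique minimizer $x^*$ on $\mathcal S$. Theorem 6.3 gives $x_k\to x^*$, the weak convergence $z_k\to\dot x^*$, and $J_w(u_k)\to J_w^*$. The last two facts imply $\|z_k\|\to\|\dot x^*\|$, so $z_k$ converges strongly.

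Now assume (13) and put $\alpha=\beta/(2n+18)$. All constants below are independent of $w$. Comparing $y$ with $\bar y$ and using Lemma 6.4, we get for all $y\in\mathcal A$
$$J_w(y)\ge J_w^*-C\operatorname{res}(y)^\beta,\qquad \|y-x^*\|^2\le Z_\varepsilon+\frac C\varepsilon\big(J_w(y)-J_w^*+C\operatorname{res}(y)^\beta\big).\tag{14}$$

Fix $w$, and let $\mathbb E_G$ denote expectation over the Gaussian vector of Section 5. By Theorem 6.3, $\sigma(u_k)\le Ck^{-1/(2n+18)}$. Since $\omega_L(s)\le C\sqrt s$, estimates (5) and (6) give
$$\mathbb E_GJ_w(y_{u_k})\le J_w(u_k)+Ck^{-\alpha},\qquad \mathbb E_G\operatorname{res}(y_{u_k})^\beta\le Ck^{-\alpha}.$$
The first inequality in (14) now yields $J_w^*-J_w(u_k)\le Ck^{-\alpha}$. So $\delta_k\le Ck^{-\alpha}$, and (10) gives $J_w(u_k)-J_w^*\le Ck^{-\alpha}$.

Finally, apply (5) to the integrand $-|x-x^*(t)|^2$ and use the second inequality in (14):
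$$\|x_k-x^*\|^2\le\mathbb E_G\|y_{u_k}-x^*\|^2+C\sigma(u_k)\le Z_\varepsilon+C\varepsilon^{-1}k^{-\alpha}.$$
It remains to take $\varepsilon=k^{-\alpha/2}$. ∎

**Remark 6.6.** Condition (13) restricts only curves with small residual, since its left-hand side is bounded. It is used only for the rate. Note also that Theorem 6.3 gives the global optimal value for every cost in $\mathcal L$. This includes the cost $\int|x_1|\,dt$ of [9, Example 7.1], as well as costs that are nonconvex in $x$.

## 7. Examples

Both examples are analytical, and no numerical experiments are reported. The first shows that the functional had to be changed.

**Example 7.1.** Let $T=1$, $M=2$, $Q=Q_0$ and $b(s)=-s^2+4(s-\frac14)_+^2$. Consider the problem
$$\dot x_1\in[-1,1],\qquad \dot x_2=b(x_1),\qquad x(0)=0,\qquad x_2(1)=\tfrac15 .$$
It belongs to the class studied in [9]. Since $b(0)=0$ and $\int_0^1b(t)\,dt=\frac{11}{48}>\frac15$, it has a solution with $x_1(t)=ct$ for some $c\in(0,1)$.

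At the point $\bar u$ with $x=(0,t/10)$ and $z=(0,1/10)$, we have $I^\circ(\bar u)=\frac1{100}$. For an arbitrary $u$ put $y_1(t)=\int_0^tz_1$. Apply the inequality $\frac12s^2\ge\frac s{10}-\frac1{200}$ to $z_2-b(x_1)$ and to $\frac15-\int_0^1z_2$. This gives
$$I^\circ(u)\ge\frac1{100}+\int_0^1\Big(\frac12(x_1-y_1)^2-\frac1{10}b(x_1)\Big)dt .$$
If $y_1\le\frac14$, then $(x_1-\frac14)_+^2\le(x_1-y_1)^2$, and the integrand is at least $\frac1{10}(x_1-y_1)^2+\frac1{10}x_1^2\ge\frac1{20}y_1^2$. Thus
$$I^\circ(u)\ge I^\circ(\bar u)+\tfrac1{20}\|y_1\|^2\qquad\text{whenever }\max y_1\le\tfrac14 .$$

Since $\max y_1$ depends continuously on $u\in X$, the point $\bar u$ is a local minimizer of $I^\circ$. Every continuous path from $\bar u$ to a solution contains a point with $\max y_1=\frac14$, and there $I^\circ>I^\circ(\bar u)$. For the functional (3), Theorem 4.2 joins the same point to every solution by strict descent.

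The second example shows that the dependence on $n$ in (9) cannot be avoided. Call a method *pointwise* if it knows $T,M,x_0,g$ and learns about $\Gamma$ only through queries of the following kind: it names a continuous function on $Q_0$ and receives a minimizer of that function over $\Gamma$. The queries may be adaptive and random, and the output is a curve in $\mathcal A$. With $Q=\Gamma$ and $\ell=0$, the sampled method followed by the construction of Section 5 is pointwise. Started at a constant found by one query, it attains (9) with $k$ queries.

**Theorem 7.2.** *Let $n\ge2$, $T=3$, $M=2$, $x_0=0$ and $g=0$. There is $c_n>0$ with the following property. For every pointwise method with $k\ge1$ queries there are a solvable problem (2), a defect with $[d]\le22$ (for $Q=\Gamma$), and a rule for choosing the minimizers, such that the output $y$ satisfies*
$$\mathbb E\operatorname{res}(y)\ge c_nk^{-1/(n-1)}.$$

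*Proof.* Write $x=(x_1,\tilde x)$ and put $m=4k+2$. Choose points $p_1,\dots,p_m$ in the unit ball of $\mathbb R^{n-1}$ at mutual distances at least $\varepsilon=c\,m^{-1/(n-1)}$, where $c\in(0,1]$ depends only on $n$. Consider the segments
$$\Sigma_i^1=[1,2]\times\{p_i\},\qquad \Sigma_i^2=[2,3]\times\{p_i\}.$$
For each $i$, an independent fair coin declares one of these two segments *present*. For one further independent and uniformly distributed index $i^*$, both segments are present.

Let $S$ be the union of the half-space $\{x_1\le1\}$ and the present segments. Let $F(x)=\{z:z_1=1\}$ for $x_1\le1$, and $F(x)=\{\mathbf e_1\}$ otherwise. The problem is solvable: move with velocity $(1,p_{i^*})$ until time $1$, and with velocity $\mathbf e_1$ afterwards. The function
$$d(x,z)=\operatorname{dist}(x,S)+|z_1-1|+(x_1-1)_+|\tilde z|$$
is a defect with $[d]\le22$.

*A small residual reveals $i^*$.* Let $\delta=\operatorname{res}(y)<\varepsilon/20$. Then $|y_1(t)-t|\le\frac1{20}$ for all $t$, and hence $\int_{5/4}^3|\dot{\tilde y}|\,dt\le5\delta$. Each of the intervals $[\frac54,\frac74]$ and $[\frac94,\frac{11}4]$ contains a time at which $\operatorname{dist}(y,S)\le2\delta<\frac1{10}$. At the first of these times the nearest point lies on a present segment $\Sigma_i^1$, and at the second on a present segment $\Sigma_j^2$. Both $p_i$ and $p_j$ are then within $7\delta<\varepsilon/2$ of $\tilde y(2)$. So $i=j=i^*$, and $p_{i^*}$ is the point nearest to $\tilde y(2)$.

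*The queries are unlikely to reveal $i^*$.* The set $\Gamma$ is the union of one fixed piece over the half-space and the pieces $\Sigma\times\{\mathbf e_1\}$ over the present segments. To answer a query, order all $2m+1$ possible pieces by the minimum of the named function, breaking ties in a fixed way. Scan the list up to the first present piece, and return a minimizer on it that depends only on the function and the piece.

First run the method on the set defined by the coins alone. Look at the $i$-th coin only when a scan first meets a piece with index $i$. Each new look ends the scan with probability $\frac12$. So the set $U$ of indices looked at has expected size at most $2k$.

The set $U$ and the output of this run are independent of $i^*$. If $i^*\notin U$, the true run gives the same output. Therefore the probability that $\operatorname{res}(y)<\varepsilon/20$ is at most $(2k+1)/m=\frac12$. Averaged over our problems, the expected residual is at least $\varepsilon/40$. Hence the same bound holds for at least one of them. ∎
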